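\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{xspace}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\mil}{\ensuremath{\mathbf{M}^{\rightarrow}}\xspace}
\newcommand{\ipl}{\ensuremath{\mathbf{Int}}\xspace}
\newcommand{\lmt}{\ensuremath{\mathbf{LMT}^{\rightarrow}}\xspace}
\newcommand{\lfr}{\ensuremath{\mathbf{LFr}^{\rightarrow}}\xspace}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\To}{\Rightarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Terminating Proof Search with Invertible Rules in Minimal Implicational
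Logic: a Lower Bound and a Calculus with Fresh Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Santos, Vieira and Haeusler designed a calculus for Minimal Implicational Logic
(\mil) that avoids backtracking through invertible rules and is stopped by an
external height bound. We ask whether better rules could make such a search stop
by itself. We consider calculi that derive all their valid sequents, whose rules
are schemata of bounded depth, and in which each rule either preserves
counter-models or is invertible with boundedly many variables restricted to
atoms. Sequents may have any structure of bounded nesting. For each such
calculus, there are implicational non-theorems with $v$ atoms on which a branch
can fail only at a sequent whose number of atoms is at least a tower of twos of
height $v-O(1)$. Hence no sound calculus of this kind terminates without
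introducing atoms, whatever the strategy. This also holds for full Intuitionistic
Logic. We then show that fresh atoms suffice for \mil. We construct a finite,
sound and complete calculus on ordinary sequents in which every rule preserves
counter-models and every search terminates.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In Classical Propositional Logic, proof search needs no control. One applies
invertible rules in any order until none is applicable, and any leaf that is not
an axiom describes a counter-model. The familiar calculi for Intuitionistic
Propositional Logic (\ipl) and for its implicational fragment \mil offer only
half of this. Either the search terminates but must backtrack, or the rules are
invertible but something else must stop the search.

The calculus \lmt of \citet{santos2019} takes the second option. Its sequents
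store abandoned goals together with their hypotheses, and a restart rule returns
to them. A search for $\alpha$ is cut off at height
$|\alpha|^3\cdot2^{|\alpha|+1}$, and the authors leave the improvement of this
criterion as future work. The ideal improvement would be a set of invertible
rules that needs no cut-off. We prove two results about this ideal.

\begin{itemize}
\item \textbf{A lower bound (Theorem~\ref{thm:lower}).} Take a calculus that
derives all its valid sequents and whose rules are schemata of depth at most $d$.
Suppose that each rule preserves counter-models, or is invertible and has at most
$k$ variables restricted to atoms, not counting fresh ones. For every $n\geq1$
there is an implicational non-theorem with $n+k+5$ atoms such that, if a branch
for it fails at a sequent with nesting $e$ and $N$ atoms, then
\[ d+e+\log^* N\ \geq\ n-2 . \]
Ordinary sequents, hypersequents and the sequents of \lmt have $e=1$. On these, a
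sound calculus of this kind that introduces no atoms runs forever on some
formula, under every strategy. We assume neither the subformula property nor
that there are finitely many rules.

\item \textbf{A construction (Theorem~\ref{thm:upper}).} If rules may introduce
fresh atoms, then \mil has a finite, sound and complete calculus on ordinary
sequents in which all rules preserve counter-models, every search terminates, and
a failed branch displays a counter-model. On our hard formulas it matches the
lower bound up to an additive constant in $\log^*N$.
\end{itemize}

From \citet{santos2019} we take the question, the sequent format and the
distinction between two kinds of invertibility. Our proofs do not depend on the
theorems of that paper.

Section~\ref{sec:logic} fixes notation and Section~\ref{sec:related} reviews
earlier work. Section~\ref{sec:size} constructs the hard formulas,
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:calculus}
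presents the calculus. Section~\ref{sec:conclusion} lists open problems.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minimal Implicational Logic}\label{sec:logic}

The \emph{full language} has infinitely many atoms and the connectives
$\to,\wedge,\vee,\bot,\top$. In Sections~\ref{sec:size} and~\ref{sec:lower},
$\mathcal L$ is the fragment given by any set of these connectives that contains
$\to$. The case of $\to$ alone is \mil. Implications associate to the right, and
$\{\alpha_1,\dots,\alpha_m\}\to\beta$ stands for
$\alpha_1\to\dots\to\alpha_m\to\beta$.

We write $\vdash$ for intuitionistic consequence. It is sound for Kripke models
and complete for finite tree models. The order of a model is $\preceq$, and truth
persists upwards. A \emph{counter-model} of $\alpha$ is a model with a world at
which $\alpha$ is false.

The \emph{level} of a subformula occurrence is its distance from the root of the
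formula. The \emph{height} of a formula is the greatest level in it. Its
\emph{rank} is the greatest number of implications on a path from the root to a
leaf. We put $\exp_0(N)=N$, $\exp_{i+1}(N)=2^{\exp_i(N)}$ and
$\tow(i)=\exp_i(1)$. Finally, $\log^*N$ is the least $i$ with $\tow(i)\geq N$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}\label{sec:related}

The survey of \citet{dyckhoff2016} evaluates calculi for \ipl by termination,
extraction of counter-models, avoidance of backtracking, and simplicity. The
calculus $\mathbf{LJT}$, or $\mathbf{G4ip}$
\citep{dyckhoff1992,hudelmaier1993}, terminates under every strategy and
introduces no atoms. Its implicational part has exactly one rule that is not
invertible. Corollary~\ref{cor:none} shows that, among finite schematic calculi
that introduce no atoms, this number cannot be lowered to zero. For the stronger
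G\"odel--Dummett logic, \citet{dyckhoff1999} gives a terminating calculus without
backtracking.

Backtracking can be avoided in \ipl by other means. Labelled calculi have
invertible rules \citep{dyckhoffnegri2012}, but their sequents describe frames of
unbounded depth and termination needs a separate mechanism. \citet{corsi2007}
obtain a terminating search in a single tree by moving the bookkeeping into the
sequents. \citet{fiorentini2018} guide the search with a previously saturated
database. Our lower bound concerns calculi without such aids: a rule applies
whenever its schema matches, and every valid sequent must be derivable, whatever
annotations it carries.

For successful searches the right height is known. \citet{buss2003} show that
quadratic height suffices for cut-free proofs and is optimal. Our question is
about failed searches. There are also non-existence theorems for terminating
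calculi based on the failure of uniform interpolation \citep{iemhoff2019}. They do
not apply to \ipl, which has that property. We know of no earlier proof that
invertibility conflicts with termination in \ipl or \mil, and of no earlier
calculus with the properties in Theorem~\ref{thm:upper}.

Several of our tools are classical. The substitution in Lemma~\ref{lem:invariant}
is a one-atom version of that of \citet{prucnal1972}. Lemma~\ref{lem:small} is a
standard filtration. The formulas in Lemmas~\ref{lem:large} and~\ref{lem:moves}
are variants of characteristic and subframe formulas \citep[see][]{chagrov1997},
and the models behind the first are familiar from the study of implicational
formulas in finitely many atoms \citep{urquhart1974}. Naming subformulas by atoms
is due to \citet{tseitin1968}. Machines that halt from every configuration go back
to \citet{davis1956}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
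\section{The Size of Counter-models}\label{sec:size}

\begin{lemma}\label{lem:small}
A non-theorem of the full language with rank at most $m$ and at most $N$ atoms
has a counter-model with at most $\exp_{m+1}(N)$ worlds.
\end{lemma}

\begin{proof}
Take any counter-model. Let $t_j(w)$ be the set of formulas of rank at most $j$,
over the given atoms, that are true at $w$. The function $t_0$ has at most $2^N$
values. The set $\{t_j(w'):w\preceq w'\}$ determines which atoms and which
implications of rank at most $j+1$ are true at $w$, so it determines
$t_{j+1}(w)$. Thus $t_m$ has at most $\exp_{m+1}(N)$ values.

Order these values by inclusion, and let an atom be true at $t$ when it belongs
to $t$. By induction, a formula of rank at most $m$ over the given atoms is true
at $t$ exactly when it belongs to $t$. The only nontrivial case is implication.
There we use that each value is closed under modus ponens, and that
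$w\preceq w'$ implies $t_m(w)\subseteq t_m(w')$.
\end{proof}

We now define formulas with few atoms whose counter-models are all large. Let
$U_0$ have four elements, and let $U_{i+1}$ consist of the subsets of $U_i$ with
exactly $|U_i|/2$ elements. We regard the sets $U_i$ as disjoint. Their sizes
$4,6,20,\dots$ are all even. Since $|U_{i+1}|\geq2^{|U_i|/2}$, induction gives
$|U_i|\geq4\,\tow(i)$ for $i\geq2$. Hence, for all $i$,
\[ \tow(i)\leq|U_i|\leq\tow(i+2). \]

For $x\in U_0$, let $\chi_x$ be an atom $p_x$. For $X\in U_{i+1}$, let
\[
\chi_X=\{\chi_x\to q_{i+1}:x\in X\}\to\{\chi_x:x\in U_i\setminus X\}\to q_{i+1}.
\]
For $n\geq1$ and $k\geq0$, let
\[
\varphi_{n,k}=\{r_i\to r_j:0\leq i,j\leq k\}\to\{\chi_X\to r_0:X\in U_n\}\to r_0 .
\]
This is an implicational formula with $n+k+5$ atoms.

\begin{lemma}\label{lem:large}
The formula $\varphi_{n,k}$ is not a theorem, and each of its counter-models has
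at least $\tow(n)$ worlds.
\end{lemma}

\begin{proof}
Call a world a \emph{witness} for $X\in U_{i+1}$ if it makes the hypotheses of
$\chi_X$ true and $q_{i+1}$ false. Then $\chi_X$ is false at $w$ exactly when some
$w'\succeq w$ is a witness for $X$. At a witness for $X$, the set of $x\in U_i$
with $\chi_x$ false is $X$. So no world is a witness for two members of
$U_{i+1}$. A counter-model of $\varphi_{n,k}$ has a world at which all $\chi_X$
with $X\in U_n$ are false. It therefore has at least $|U_n|$ worlds.

To build a counter-model, take the worlds $U_0\cup\dots\cup U_n$, with the order
generated by $X\preceq x$ for $x\in X$, and add a root. Let $p_x$ be false exactly
at the worlds $w\preceq x$. Let $q_i$ be true exactly on
$U_0\cup\dots\cup U_{i-1}$, and let each $r_j$ be false only at the root. We prove
the following for $x\in U_i$, by induction on $i\leq n$:
\begin{enumerate}[(i)]
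\item $\chi_x$ is false at $x$;
\item if $i<n$ and $\chi_x$ is false at $Y\in U_{i+1}$, then $x\in Y$.
\end{enumerate}
The case $i=0$ is clear. Assume both claims for $i<n$, and let $X\in U_{i+1}$. For
$x\in U_i$, the formula $\chi_x$ is false at $X$ exactly when $x\in X$. The atom
$q_{i+1}$ is false at $X$ and true strictly above it. So $X$ is a witness for
itself, which gives (i).

For (ii), let $\chi_X$ be false at $Z\in U_{i+2}$. A witness for $X$ above $Z$
makes $q_{i+1}$ false, so it is a member of $Z$ or $Z$ itself. In the first case
it is also a witness for itself, and hence equals $X$. In the second case,
persistence makes $\chi_x$ true at every $Y\in Z$ for every
$x\in U_i\setminus X$. Then $Y\subseteq X$, and $Y=X$ because their sizes agree.
As $Z$ is not empty, $X\in Z$.

By (i), all $\chi_X$ with $X\in U_n$ are false at the root. So the root makes the
hypotheses of $\varphi_{n,k}$ true and $r_0$ false.
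\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Lower Bound for Invertible Calculi}\label{sec:lower}

\subsection{Sequents and Rules}

\begin{definition}
A \emph{format} is a set of \emph{shapes}. A shape has finitely many
\emph{places} $x_1,\dots,x_m$, some of which may be reserved for atoms. It also
has a \emph{reading}: a formula of the full language over $x_1,\dots,x_m$ in which
each $x_i$ occurs only positively or only negatively.

A \emph{sequent} $S$ is a shape with a formula of $\mathcal L$ in each place.
Substituting these formulas in the reading gives $\rho(S)$. We call $S$
\emph{valid} if $\vdash\rho(S)$. The \emph{nesting} of $S$ is the rank of the
reading of its shape. We assume that for each formula $\alpha$ there is a sequent
${\To}\,\alpha$, with the same atoms as $\alpha$, whose reading is equivalent to
$\alpha$.
\end{definition}

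An ordinary sequent $\Gamma\To\beta$ is read as $\bigwedge\Gamma\to\beta$, and a
hypersequent as a disjunction of such formulas. A sequent
$\{\Delta'\},\Upsilon_1^{p_1},\dots,\Upsilon_m^{p_m},\Delta\To[p_1,\dots,p_m],\beta$
of \lmt is read as
\[
\Big(\bigwedge(\Delta'\cup\Delta)\to\beta\Big)\ \vee\
\bigvee_{i\leq m}\Big(\bigwedge(\Upsilon_1\cup\dots\cup\Upsilon_i)\to p_i\Big).
\]
By the disjunction property, this gives the notion of validity used by
\citet{santos2019}. All three formats have nesting $1$. Different shapes may have
the same reading, so shapes can carry marks and focus areas.

\begin{definition}\label{def:rule}
A \emph{rule} has a conclusion and finitely many premises; an \emph{axiom} is a
rule without premises. The conclusion and the premises are shapes whose places
hold schemata, built with the connectives of $\mathcal L$ from \emph{formula
variables} and \emph{atom variables}. Reserved places hold atom variables. An
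\emph{instance} assigns formulas to formula variables and atoms to atom variables.
Two kinds of side condition are allowed.
\begin{itemize}
\item Two atom variables may be required to have different values.
\item An atom variable absent from the conclusion may be declared \emph{fresh}.
Its value must then not occur in the value of any other variable.
\end{itemize}
A \emph{calculus} is a set of rules, possibly infinite. It has \emph{depth} $d$ if
all schemata in its conclusions have height at most $d$.
\end{definition}

A rule written with a variable $\Gamma$ for a bag abbreviates a family of rules,
one for each number of formulas in $\Gamma$ and each ordering of the bag. A
calculus is \emph{finite} if it is given by finitely many rules of this kind.
Definition~\ref{def:rule} also admits families that copy or relabel whole bags, or
that have unboundedly many principal formulas.

\begin{definition}
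A rule is \emph{invertible} if, in every instance with a valid conclusion, all
premises are valid. It is \emph{strongly invertible}, or \emph{preserves
counter-models}, if $\rho(S)\vdash\rho(S')$ for the conclusion $S$ and each premise
$S'$ of every instance. A calculus is \emph{$k$-invertible} if each of its rules is
strongly invertible, or is invertible and has at most $k$ atom variables that are
not fresh.
\end{definition}

Every finite calculus with invertible rules has some depth $d$ and is
$k$-invertible for some $k$.

A calculus is \emph{sound} if it derives only valid sequents, and \emph{complete}
if it derives every valid sequent of its format. A \emph{branch} is a sequence of
sequents in which each term after the first is a premise of an instance whose
conclusion is the previous term. A \emph{dead end} is a sequent that is not the
conclusion of any instance, axioms included. A branch \emph{fails} when it reaches
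a dead end. In a complete calculus every dead end is invalid, and this is our only
use of completeness.

\subsection{An Invariant of Branches}

Invertibility only says that validity passes from the conclusion to the premises.
The $k+1$ interchangeable goals of $\varphi_{n,k}$ let us say more.

\begin{lemma}\label{lem:invariant}
In a $k$-invertible calculus, $\varphi_{n,k}\vdash\rho(S)$ for every sequent $S$ on
a branch from ${\To}\,\varphi_{n,k}$.
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_{n,k}=\Theta\to r_0$. Take an instance with conclusion $S$
and a premise $S'$, and assume $\varphi\vdash\rho(S)$. We show
$\varphi\vdash\rho(S')$. This is immediate for a strongly invertible rule, so
suppose that the rule is of the other kind.

We may assume that the fresh atoms of the instance do not occur in $\varphi$.
Otherwise, we prove the claim with unused atoms in their place and then substitute
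the original ones back, which does not change $\varphi$.

Now some $r_j$ is not the value of any atom variable. Let $\sigma$ substitute
$\varphi\to r_j$ for $r_j$ and fix all other atoms. By replacement of equivalents,
\begin{equation}\label{eq:proj}
\varphi\vdash\sigma\psi\leftrightarrow\psi\qquad\text{for every formula }\psi .
\end{equation}
Moreover, $\vdash\sigma\varphi$. Indeed, $\sigma\Theta$ and $\varphi$ together
yield $\Theta$ by \eqref{eq:proj}, hence $r_0$, hence $r_j$. So
$\sigma\Theta\vdash\sigma r_j$, and $\sigma\Theta$ contains
$\sigma r_j\to\sigma r_0$.

It follows that $\vdash\sigma\rho(S)$, that is, $\sigma S$ is valid. Applying
$\sigma$ to the values of all variables gives another instance of the rule,
because the atom variables keep their values and only atoms of $\varphi$ are added
to the other values. By invertibility, $\sigma S'$ is valid. Then \eqref{eq:proj}
gives $\varphi\vdash\rho(S')$.
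\end{proof}

\subsection{Dead Ends}

\begin{lemma}\label{lem:dead}
Let $S$ be a dead end with nesting $e$ in a complete calculus of depth $d$. Then
$\rho(S)\vdash\theta$ for some non-theorem $\theta$ of rank at most $d+e+1$ whose
atoms all occur in $S$.
\end{lemma}

\begin{proof}
Define $\beta^-$ by putting $(\beta_1\to\beta_2)^-=\beta_2^-$, fixing atoms and
constants, and commuting with $\wedge$ and $\vee$. Then $\beta^-$ is a formula of
$\mathcal L$ of rank $0$, and $\beta^-\vdash\beta$.

Consider the subformula occurrences $\beta$ at level $d+1$ in the formulas of $S$.
Each is positive or negative in $\rho(S)$; a place absent from the reading is
counted as positive. Give each occurrence its own unused atom $z$. Replace it by
$z\to z$ if it is positive, and by $(z\to z)\to\beta^-$ if it is negative. This
gives a sequent $S^*$ of the same shape, and $\rho(S)\vdash\rho(S^*)$ by
monotonicity.

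We claim that $S^*$ is a dead end. Suppose that it matches the conclusion of a
rule. The sequents $S$ and $S^*$ have the same connectives and atoms at all levels
up to $d$. So the connectives and atom variables of the conclusion also match $S$,
and the atom variables have the same values. If a formula variable occurs twice in
the conclusion, it matches two disjoint occurrences of one formula in $S^*$.
Neither contains a replaced part, since each atom $z$ occurs in only one such part.
So these two occurrences are unchanged and are equal in $S$ too. Variables that
occur only in premises can be given distinct unused atoms. Thus the rule applies
to $S$, a contradiction.

By completeness, $S^*$ is invalid. In $\rho(S^*)$, replace each inserted formula by
its equivalent $\top$ or $\beta^-$. The result is the required $\theta$.
\end{proof}

\subsection{Non-termination}

\begin{theorem}\label{thm:lower}
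Consider a complete $k$-invertible calculus of depth $d$, in any format. Suppose
that a branch from ${\To}\,\varphi_{n,k}$ reaches a dead end with nesting $e$ and
$N$ atoms. Then
\[ \exp_{d+e+2}(N)\geq\tow(n). \]
In particular $d+e+\log^*N\geq n-2$, and $N\geq\tow(n-d-e-2)$ if $n\geq d+e+2$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:invariant} and~\ref{lem:dead}, $\varphi_{n,k}\vdash\theta$ for a
non-theorem $\theta$ of rank at most $d+e+1$ with at most $N$ atoms. By
Lemma~\ref{lem:small}, $\theta$ has a counter-model with at most
$\exp_{d+e+2}(N)$ worlds. This is also a counter-model of $\varphi_{n,k}$, so
Lemma~\ref{lem:large} applies.
\end{proof}

\begin{corollary}\label{cor:none}
Consider a sound, complete and $k$-invertible calculus of depth $d$, in a format
of bounded nesting. Suppose that in every rule all variables of the premises occur
in the conclusion. Then, for all large $n$, every fully expanded search tree for
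${\To}\,\varphi_{n,k}$ has an infinite branch.
\end{corollary}

\begin{proof}
Every sequent in the tree has at most $n+k+5$ atoms. For large $n$, none is a dead
end, by Theorem~\ref{thm:lower}. If the tree were finite, it would be a proof of a
non-theorem. So it is infinite, and K\"onig's lemma applies.
\end{proof}

The corollary covers every strategy for choosing among the applicable rules. It
does not cover procedures that stop while a rule is still applicable, as one does
with a height bound or a loop check. It shows that, for these calculi, some such
device is necessary.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Sequent Calculus \lfr}\label{sec:calculus}

From now on, formulas are implicational and sequents have the form
$\Gamma\To\beta$, where $\Gamma$ is a bag.

\begin{theorem}\label{thm:upper}
There is a finite calculus \lfr for \mil, with the side conditions of
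Definition~\ref{def:rule}, that has the following properties.
\begin{enumerate}[(i)]
\item Every branch from every sequent is finite.
\item It is sound and complete.
\item Every rule has at most one premise and is strongly invertible.
\item From a dead end one can read a counter-model of every sequent on a branch
that reaches it.
\end{enumerate}
\end{theorem}

It is not enough to code a decision procedure into the rules. By
Lemma~\ref{lem:invariant}, a search cannot in general exchange a non-theorem for an
obviously invalid sequent such as ${\To}\,p$. Nor can it trust a note saying that
the search has failed, since the same note could appear in a valid input. We need
dead ends whose invalidity follows from the absence of finitely many patterns. We
define these first, then show how to reach them, and finally give the rules.

Fix an atom $q$. A world of a finite model is \emph{critical} if $q$ is false there
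and true at all worlds strictly above it. The reading of $\Gamma\To q$ is false at
$w$ exactly when $\Gamma$ is true at some critical $w'\succeq w$. At a critical
world, $\alpha_1\to\dots\to\alpha_m\to q$ is true exactly when some $\alpha_i$ is
false. Therefore
\[
\neg\alpha=\alpha\to q,\qquad
\alpha\supset\beta=\alpha\to\neg\beta\to q,\qquad
\alpha\cdot\beta=\neg(\alpha\to\neg\beta)
\]
behave at critical worlds as classical negation, implication and conjunction. We
also write $J(\alpha,\beta)=(\alpha\to\beta)\to\beta$.

\subsection{Solved Sequents}

A \emph{record} has one of the three forms below, where all arguments are atoms.
Its first argument is its \emph{subject}. In $\mathsf P(y,x,u)$ we call $x$ the
\emph{parent} of $y$.
\[
\begin{array}{l|l|l}
\text{record}&\text{code}&\text{clauses}\\\hline
\mathsf T(a)&a&a,\quad J(a,q)\\
\mathsf C(a,b,b')&a\to b\to b'&a\to b,\quad a\to b',\quad b\to b'\to a\\
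\mathsf P(y,x,u)&(y\to x)\to u&y\to x,\quad J(q,y),\quad J(x,u)\supset J(y,u)
\end{array}
\]
A \emph{card} of a record is a formula $(\kappa\to\kappa)\to\xi\to\gamma$, where
$\kappa$ is the code of the record, $\gamma$ is one of its clauses, and $\xi$ is
any formula. A card determines its record.

\begin{definition}
The sequent $\Gamma\To q$ is \emph{solved} if $\Gamma$ consists of cards whose
records satisfy the following conditions.
\begin{enumerate}[(a)]
\item The atom $q$ is not a subject, and $u\neq y$ in every $\mathsf P(y,x,u)$.
\item Two records with the same subject are equal, or are $\mathsf P$-records with
the same parent.
\item No subject of a $\mathsf C$-record occurs in a $\mathsf P$-record.
\end{enumerate}
\end{definition}

These conditions allow cycles and missing records, which finitely many patterns
cannot exclude. The next lemma shows that they do no harm.

\begin{lemma}\label{lem:solved}
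Every solved sequent is invalid, and its records define a counter-model.
\end{lemma}

\begin{proof}
Let $W$ consist of $q$ and the atoms from which $q$ is reached by following
parents. By (a) and (b), $W$ is a tree with root $q$. We take it as the set of
worlds, with each parent below its children, and interpret atoms as follows.
\begin{itemize}
\item An atom $y\in W$ is false exactly at the worlds $w\preceq y$.
\item An atom that is outside $W$ and is not a $\mathsf C$-subject is true
everywhere.
\item Draw edges from $a$ to $b$ and to $b'$ for each record $\mathsf C(a,b,b')$.
For any atom $a$, let $R(a)$ be the set of atoms that are reachable from $a$ in
zero or more steps and are not $\mathsf C$-subjects. A $\mathsf C$-subject $a$ is
true exactly where all atoms of $R(a)$ are.
\end{itemize}
The three cases are disjoint by (a) and (b), and the root is critical. It suffices
to show that every clause is true at the root, since then so is every card.

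For $\mathsf T(a)$, the atom $a$ is true everywhere by (a) and (b), so both clauses
hold. For $\mathsf C(a,b,b')$, we have $R(a)=R(b)\cup R(b')$, so the three clauses
hold.

Consider $\mathsf P(y,x,u)$. By (c), each of $x,y,u$ is in $W$ or is true
everywhere. Also, $y\in W$ exactly when $x\in W$. This gives $y\to x$. For $b,b'$
among $q,x,y,u$, we have:
\[
J(b,b')\text{ is true at the root}\iff
b'\notin W\text{ or }b\text{ is true at the world }b'.
\]
Indeed, the case $b'\notin W$ is trivial. If $b'\in W$ and $b$ is true at $b'$,
then $b\to b'$ is false wherever $b'$ is false. If $b$ is false at $b'$, then
$b\to b'$ is true everywhere, while $b'$ is false at the root.

Since $y\neq q$, we obtain $J(q,y)$. Finally, suppose that $J(y,u)$ is false at the
root. Then $u,y\in W$ and $u\preceq y$. As $u\neq y$, we get $u\preceq x$, so
$J(x,u)$ is false at the root too. This gives the last clause.
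\end{proof}

\subsection{Reaching a Solved Sequent}

A \emph{move} replaces a part $\Sigma$ of a bag by a bag $\Sigma'$. Some atoms of
$\Sigma'$, different from $q$ and absent from the old bag, may be declared
\emph{new}. We require two things at every critical world of every finite model:
\begin{itemize}
\item if $\Sigma'$ is true there, then so is $\Sigma$;
\item if $\Sigma$ is true there, then the new atoms can be reinterpreted in the
model so that $\Sigma'$ is true there.
\end{itemize}
A move on $\Gamma$ does not change whether $\Gamma\To q$ is valid. We use two kinds
of move. An \emph{abbreviation} replaces a non-atomic occurrence $\xi$ at level $2$
of some formula by a new atom $a$, and adds $a\to\xi$ and $\xi\to a$. A
\emph{$c$-local move} is a move in which $\Sigma$ and $\Sigma'$ each have at most
$c$ formulas, all of height at most $c$.

\begin{lemma}\label{lem:moves}
There are a constant $c$ and an algorithm that, given $\Gamma$ and $q$, computes a
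sequence of abbreviations and $c$-local moves from $\Gamma$ to a bag $\Gamma'$. If
$\Gamma\To q$ is valid, then $q\in\Gamma'$. Otherwise, $\Gamma'\To q$ is solved.
\end{lemma}

\begin{proof}
In this proof, ``bounded'' means bounded by an absolute constant. An abbreviation
replaces a formula by three formulas, each with fewer atom occurrences. After
finitely many abbreviations, all formulas of $\Gamma$ have height at most $2$. We
then decide whether $\Gamma\To q$ is valid.

\medskip\noindent\textbf{The valid case.}
Take a Hilbert derivation of $q$ from $\Gamma$, using modus ponens and the two
usual axiom schemata of \mil. Put $\hat p=p$ for atoms. For each subformula
$\beta=\beta_1\to\beta_2$ of its lines, in order of size, introduce a new atom
$\hat\beta$ and add
\[
\hat\beta\to\hat\beta_1\to\hat\beta_2,\qquad(\hat\beta_1\to\hat\beta_2)\to\hat\beta .
\]
Then add $\hat\beta$ for each line $\beta$ in turn. Each of these atoms follows
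from boundedly many formulas already present, so the moves are local. The last
atom added is $q$.

\medskip\noindent\textbf{The invalid case: the records.}
Find a smallest finite tree model $W$ whose root is critical and makes $\Gamma$
true. Name the root $q$ and the other worlds by unused atoms. Take a further unused
atom $a_D$ for each $D\subseteq W$, and fix a linear order of $W$. Let $D_\beta$ be
the set of worlds at which $\beta$ is false. We use these records:
\begin{itemize}
\item $\mathsf P(y,x,u)$, for each $y\in W$ with parent $x$ and each
$u\in W\setminus\{y\}$;
\item $\mathsf T(a_\emptyset)$, and $\mathsf C(a_D,a_{D\setminus\{w\}},w)$ for each
nonempty $D$ with last element $w$;
\item $\mathsf C(p,a_{D_p},a_{D_p})$, for each atom $p\neq q$ of $\Gamma$.
\end{itemize}
They satisfy (a)--(c). Let $\gamma_1,\dots,\gamma_m$ be their clauses.

\medskip\noindent\textbf{The clauses yield $\Gamma$ in small steps.}
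We extend $\gamma_1,\dots,\gamma_m$ to a sequence $\delta_1,\dots,\delta_l$ that
contains every formula of $\Gamma$. Each added formula has bounded height and
follows, at critical worlds, from boundedly many earlier ones. The following
formulas can be obtained in this way.
\begin{enumerate}[(1)]
\item The formula $w\to u$, for $u\preceq w$. Use transitivity along the tree.
\item The formula $J(w,u)$, for $u\not\preceq w$. Use induction on the depth of
$w$. For $w=q$ it is a clause. If $w$ has parent $x$, then $u\neq w$ and
$u\not\preceq x$, so the last clause of $\mathsf P(w,x,u)$ applies.
\item The formula $a_D\to w$, for $w\in D$. Use induction on $|D|$.
\item The formula $\Theta\to a_D$, once we have $\Theta\to w$ for all $w\in D$.
Here $\Theta$ has at most two formulas, of height at most $1$. Use induction on
$|D|$, starting from the clause $a_\emptyset$.
\item The formula $J(a_D,u)$, if $u\not\preceq w$ for all $w\in D$. Use induction
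on $|D|$, item (2), and
\[
a_\emptyset\vdash J(a_\emptyset,u),\qquad
b\to w\to a,\ J(b,u),\ J(w,u)\vdash J(a,u).
\]
\end{enumerate}

Let $D,D'\subseteq W$ be closed downwards, and let $H$ be the downward closure of
$D'\setminus D$. By (3) and (5) we obtain $(a_D\to a_{D'})\to u$ for
$u\in D'\setminus D$. By (1) we obtain it for all $u\in H$. Since
$D'\subseteq D\cup H$, item (3) also gives $a_H\to a_D\to w$ for all $w\in D'$.
Then (4) gives
\[ (a_D\to a_{D'})\to a_H\qquad\text{and}\qquad a_H\to a_D\to a_{D'} . \]
For $D=D_\beta$ and $D'=D_{\beta'}$ we have $H=D_{\beta\to\beta'}$. We also have
both implications between $p$ and $a_{D_p}$ for every atom $p$ of $\Gamma$. For
$p=q$ this follows from (3) and (4), because $D_q=\{q\}$. A formula
$\alpha\in\Gamma$ has height at most $2$, so boundedly many of these implications
make it equivalent to $a_{D_\alpha}$. Since $D_\alpha=\emptyset$, we obtain
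$\alpha$.

\medskip\noindent\textbf{The moves.}
Starting from $\Gamma$, we make the following local moves.
\begin{enumerate}[(A)]
\item Add $h_1\to\gamma_1$. Then, for $i=2,\dots,m$, add $h_i\to\gamma_i$ together
with $h_i\to h_{i-1}$. In the $i$th move $h_i$ is new, and it can be interpreted as
false everywhere. Put $h=h_m$.
\item Add $h\to h_i$ for $i=m,\dots,1$, and then $h\supset\delta_j$ for
$j=1,\dots,l$. At critical worlds, each of these follows from boundedly many
formulas added earlier in (A) or (B).
\item Replace each original formula $\alpha\in\Gamma$ by
$(h\to h)\to\neg\alpha\to J(h,q)$, which is a card of $\mathsf T(h)$. At a critical
world this card says that $\alpha$ or $h$ is true. In the presence of
$h\supset\alpha$, it is therefore equivalent to $\alpha$.
\item Delete the formulas added in (B), in reverse order.
\item Turn each formula added in (A) into a card by prefixing the appropriate
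$\kappa\to\kappa$. For $h_i\to h_{i-1}$, use the record $\mathsf T(h_{i-1})$.
\end{enumerate}
The final bag consists of cards. Its records are those listed above and the records
$\mathsf T(h_i)$, so the sequent is solved.
\end{proof}

\begin{example}
For Peirce's law, take $\Gamma=\{(q\to p)\to q\}$. The tree has root $q$ and one
child $y$, and $D_p=\{q,y\}$. The clauses include $y\to q$ and $J(q,y)$, and they
make $p$ equivalent to $y$. So $q\to p$ yields $q\to y$, then $y$, then $q$. Thus
the clauses imply $\Gamma$, and Lemma~\ref{lem:solved} returns the usual
counter-model with two worlds.
\end{example}

\subsection{The Rules}

It remains to make the rules carry out these moves, whatever sequent they start
from.

\paragraph{Views.}
Fix a level $j$. The \emph{view} of a tuple of formulas replaces each occurrence at
level $j$ by its own formula variable. It replaces the remaining atoms by atom
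variables, using one variable for equal atoms and variables declared different for
different atoms. Up to renaming, tuples of a given length have finitely many views,
and each tuple is an instance of exactly one. Consequently, a case distinction that
depends only on boundedly many top levels, and on equalities between the atoms
found there, can be written as finitely many mutually exclusive schemata. All case
distinctions below are of this kind.

\paragraph{A program.}
We code a list of formulas as
$\alpha_1\cdot(\alpha_2\cdot(\cdots(\alpha_m\cdot\nil)))$, where $\nil=q\to q$.
Consider flowchart programs with finitely many registers that hold formulas. Two
registers, $\lambda$ and $\lambda'$, are special, and the others are ordinary. The
instructions are the following.
\begin{itemize}
\item Write into an ordinary register the atom $q$, a fresh atom, the content of
any register, its left or right part, or the implication between two contents.
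\item Branch on whether a register holds an atom, or on whether two registers hold
the same atom.
\item Transfer the first entry of $\lambda$ to the front of $\lambda'$, or
conversely, or exchange the first two entries of $\lambda$.
\item Perform a specified abbreviation or $c$-local move on the first entries of
$\lambda$. Its new atoms are chosen fresh and written into ordinary registers. Any
other atoms that it needs are read from ordinary registers.
\end{itemize}
There are four positions for an abbreviation and, up to renaming atoms other than
$q$, finitely many $c$-local moves. An instruction that does not fit the contents
of its registers halts the program. Thus one step of a program is a case
distinction on views. In the \emph{initial configuration}, control is at the first
instruction and all ordinary registers hold $q$.

These programs can traverse and build formulas, and they can simulate counter
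machines, so they can run any algorithm \citep{minsky1967}. Hence there is a
program $\Pi$ that acts as follows from the initial configuration. If $\lambda$ is
not a list or $\lambda'\neq\nil$, it halts. Otherwise, it numbers the atoms of
$\lambda$ in a table and runs the algorithm of Lemma~\ref{lem:moves} on the
numerical code of the list. It then performs the resulting moves, extending the
table as further atoms are needed. It uses transfers and exchanges to bring the
required entries to the front. It halts with $\lambda'=\nil$ and with $\Gamma'$
listed in $\lambda$, beginning with $q$ if $q\in\Gamma'$.

From the initial configuration, $\Pi$ halts for all $\lambda,\lambda'$. Its number
of steps does not depend on the choice of fresh atoms.

\paragraph{States.}
A \emph{state} is a formula
\[
\langle\mu;\lambda;\lambda'\rangle=(\mu\to q\to q)\to\lambda\to\lambda'\to q,
\qquad\mu=\iota\to\mu_1\to\dots\to\mu_s .
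\]
Here $q$ is any atom, $s$ is fixed, and $\lambda,\lambda',\mu_1,\dots,\mu_s$ are
arbitrary formulas. The formula $\iota$ comes from a fixed finite list of formulas
built from $q$. It codes an instruction number and one of four \emph{modes}:
$\mathsf{in}$, $\mathsf{trial}$, $\mathsf{run}$ and $\mathsf{out}$. The fields
$\mu_i$ hold a \emph{budget}, a \emph{counter}, the ordinary registers of $\Pi$,
and working copies of its two special registers. Being a state depends only on a
view. Whatever $\mu$ is,
\begin{equation}\label{eq:state}
\Gamma\To\langle\mu;\lambda;\lambda'\rangle\quad\text{and}\quad
\Gamma,\lambda,\lambda'\To q\quad\text{have equivalent readings.}
\end{equation}

To \emph{start a trial with budget $\beta$} means to enter mode $\mathsf{trial}$
with budget and counter $\beta$, and with $\Pi$ in its initial configuration on
working copies of $\lambda,\lambda'$.

\begin{definition}
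The rules of \lfr, read from conclusion to premise, are the following.
\begin{description}
\item[Right.] If $\alpha\to\beta$ is not a state, pass from
$\Gamma\To\alpha\to\beta$ to $\Gamma,\alpha\To\beta$.

\item[Start.] If $\Gamma\To q$ is not solved, pass to
$\Gamma\To\langle\mu;\nil;\nil\rangle$, where $\mu$ has mode $\mathsf{in}$ and all
its fields are $q$.

\item[Axiom.] Every sequent $\Gamma\To\langle\mu;q\cdot\lambda;\lambda'\rangle$ is
an axiom. The remaining rules apply only to states that are not of this form, and
each applies only in its own mode.

\item[In.] Pass from $\Gamma,\alpha\To\langle\mu;\lambda;\lambda'\rangle$ to
$\Gamma\To\langle\mu;\alpha\cdot\lambda;\lambda'\rangle$. If the antecedent is
empty, start a trial with budget $q$.

\item[Trial.] Let $\beta$ be the budget. If the counter is an atom, start a trial
with budget $q\to\beta$. Otherwise, if $\Pi$ halts in the stored configuration,
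enter mode $\mathsf{run}$ with counter $\beta$ and the initial configuration.
Otherwise, execute one instruction, using the working copies, and replace the
counter by its right part.

\item[Run.] If the counter is an atom or $\Pi$ halts in the current configuration,
enter mode $\mathsf{out}$. Otherwise, execute one instruction, using $\lambda$ and
$\lambda'$ themselves, and replace the counter by its right part.

\item[Out.] Pass from $\Gamma\To\langle\mu;\alpha\cdot\lambda;\lambda'\rangle$ to
$\Gamma,\alpha\To\langle\mu;\lambda;\lambda'\rangle$, and from
$\Gamma\To\langle\mu;\nil;\nil\rangle$ to $\Gamma\To q$. In all other cases, pass
from $\Gamma\To\langle\mu;\lambda;\lambda'\rangle$ to
$\Gamma,\lambda,\lambda'\To q$.
\end{description}
\end{definition}

If $\Gamma\To q$ is not solved, this is shown by the view of $q$ together with one
or two formulas of $\Gamma$. So \textbf{Start} amounts to finitely many schemata.
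The other rules depend on the view of the succedent, and the second part of
\textbf{In} is a schema with empty antecedent. Thus \lfr is a finite calculus in
the sense of Section~\ref{sec:lower}. Its dead ends are exactly the solved
sequents.

\subsection{Termination}

\begin{proposition}\label{prop:term}
Every branch in \lfr is finite.
\end{proposition}

\begin{proof}
We first show that every sufficiently long branch reaches a sequent with atomic
succedent. Repeated use of \textbf{Right} leads to an atom or a state. From a
state, the modes can only advance in the order $\mathsf{in}$, $\mathsf{trial}$,
$\mathsf{run}$, $\mathsf{out}$ until the succedent becomes atomic. Mode
$\mathsf{in}$ shrinks the antecedent, mode $\mathsf{run}$ shrinks the counter, and
mode $\mathsf{out}$ shrinks $\lambda$.

In mode $\mathsf{trial}$, the formulas $\lambda,\lambda'$ do not change. Let $t$ be
the number of steps of $\Pi$ on them from the initial configuration. Whatever
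configuration is stored at first, its counter is finite. So the mode is left, or a
trial is started from the initial configuration. Each further trial adds one
implication to the rightmost path of the budget. The mode is left during the first
such trial whose budget has more than $t$ implications on that path.

Now let the branch reach $\Gamma\To q$. If this sequent is solved, the branch ends.
Otherwise \textbf{Start} is applied, and the following happens unless an axiom ends
the branch first. Mode $\mathsf{in}$ lists all of $\Gamma$ in $\lambda$, with
$\lambda'=\nil$. Every trial then begins at the initial configuration, so mode
$\mathsf{run}$ receives a counter long enough for the whole computation of $\Pi$.
By Lemma~\ref{lem:moves}, this computation produces either an axiom or a list that
mode $\mathsf{out}$ turns into a solved sequent. In both cases the branch ends.
\end{proof}

\subsection{Soundness and Completeness}

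\begin{proposition}\label{prop:sound}
Every rule of \lfr is strongly invertible and takes valid premises to a valid
conclusion.
\end{proposition}

\begin{proof}
For \textbf{Right}, the two readings are equivalent. For the other rules, by
\eqref{eq:state} and the finite model property, it suffices to compare the
hypotheses $\Gamma,\lambda,\lambda'$ at critical worlds. There, $\nil$ is true and
$\alpha\cdot\lambda$ is the conjunction of $\alpha$ and $\lambda$, for arbitrary
formulas $\alpha$ and $\lambda$. So axioms are valid. Changes to $\mu$, transfers,
exchanges, and the rules \textbf{Start}, \textbf{In} and \textbf{Out} all give
equivalent readings.

The only remaining case is a move in mode $\mathsf{run}$. By the first requirement
on moves, a world that refutes the premise also refutes the conclusion. By the
second, a counter-model of the conclusion becomes one of the premise after the new
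atoms are reinterpreted. This does not affect the other hypotheses, because these
atoms are fresh.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Propositions~\ref{prop:term} and~\ref{prop:sound} give (i), (iii) and soundness. A
maximal branch from a valid sequent is finite and consists of valid sequents. By
Lemma~\ref{lem:solved}, it cannot end at a solved sequent. So it ends at an axiom
and is a proof, which gives completeness. Item (iv) follows from
Lemma~\ref{lem:solved} and strong invertibility.
\end{proof}

\begin{observation}
A dead end of \lfr reached from ${\To}\,\varphi_{n,0}$ has $N$ atoms, where
$\log^*N=n\pm O(1)$.
\end{observation}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, every hypothesis
of $\varphi_{n,0}$ has an atomic right part. So no state is met before the goal
$r_0$, and the dead end is the one produced by Lemma~\ref{lem:moves}. Unravelling
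the model of Lemma~\ref{lem:large} gives a tree model with a critical root. The
size of this tree and the number of atom occurrences in $\varphi_{n,0}$ are at most
$M=(3|U_n|)^{n+2}$. Hence there are $2^{O(M)}$ abbreviations, and $|W|\leq M$. The
records and the atoms $h_i$ add $2^{O(M)}$ atoms. Since $|U_n|\leq\tow(n+2)$, we
get $N\leq\tow(n+O(1))$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}

For sound, complete, $k$-invertible calculi of bounded depth and nesting, fresh
atoms make the difference in \mil. If the rules introduce no atoms, the search
needs an outside stopping criterion, such as the height bound of \lmt. With fresh
atoms, termination is possible on ordinary sequents, but some formulas then require
a number of atoms that is non-elementary in the number they contain. The following
questions remain.

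\begin{itemize}
\item \textbf{Simplicity.} The calculus \lfr meets three of Dyckhoff's four
criteria. It is neither simple nor practical. Is there a short list of natural
rules with the properties in Theorem~\ref{thm:upper}?

\item \textbf{The full language.} Theorem~\ref{thm:lower} holds for \ipl, but we
have proved Theorem~\ref{thm:upper} only for \mil. An extension would need solved
sequents that also account for $\vee$ and $\bot$.

\item \textbf{Bounds in terms of length.} Our lower bound is in the number of
atoms, and the formulas $\varphi_{n,k}$ are themselves of non-elementary length. We
do not know the least possible branch length, as a function of the length of the
input, for a calculus as in Theorem~\ref{thm:upper}.
\end{itemize}

\end{document}
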